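\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CR}[1]{\mathsf{cr}_{#1}}
\newcommand{\MP}{\mathcal{C}}
\newcommand{\RCM}{\mathsf{RCM}}
\newcommand{\Remp}{R_{\mathrm{emp}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{On Color Convergence of Random Graphs:\\
A Short Proof of the Consistency Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

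\begin{abstract}
Pluska and Malhotra proved that a random graph is color convergent exactly when
the empirical risk of every message-passing neural network is consistent on it.
We give a short, self-contained proof of this theorem in full generality. The hard
direction comes down to one inequality: the mass $\delta$ lost in the limit
satisfies $\delta\ge 2\delta$. We also prove by direct counting that their refined
configuration model realizes every color limit of depth at least two. Two of their
further claims are false as stated: color limits can have infinite mean degree, and
the model misses a Galton--Watson local limit in which every degree is two. We
prove corrected versions of both.
\end{abstract}

\section{Introduction}

A message passing graph neural network (MPNN) with $k$ layers sees a node only
through its color after $k$ rounds of color refinement \citep{xu,morris}.
\citet{pm} therefore call a random graph \emph{color convergent} if the
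frequencies of these colors approach a fixed probability distribution. Their
Theorem~3.6, which we take as the main theorem of their paper and call the
\emph{consistency theorem}, says that this happens if and only if the empirical
risk of every MPNN converges to its true risk. The difficulty is to show that
consistency prevents mass from escaping to ever new colors. Here we do so in a few
lines. We then turn to their second contribution, the universality of the
\emph{refined configuration model} (RCM).

\subsection*{Related Work}

The arguments below draw on three bodies of work.

\textbf{Limits of Measures.} After taking expectations, the hard direction of the
consistency theorem is a case of the theorems of \citet{schur} and \citet{nikodym}
on setwise limits of measures. We use neither. Their standard proofs rely on Baire
category or on a \emph{gliding hump}: one selects disjoint blocks carrying the
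escaping mass, controls the mass before and after each block, and assembles a set
whose measure oscillates. We borrow the selection of blocks and drop the other two
steps. Dividing disjoint sets into infinite subfamilies that compete for a finite
total mass is familiar from proofs of the lemma of \citet{rosenthal}, and the lost
mass is also the starting point of \citet{burchard}. We claim no new fact about
measures. The easy direction is the argument of \citet{scheffe}.

\textbf{MPNN Generalization.} The closest work is the original proof
\citep[Lemmas~A.6--A.8]{pm}. It runs an oscillating gliding hump on the random
frequencies themselves, with degree cutoffs and a failure probability for each
estimate. Convergence of the \emph{expected} risk, which is all that our key step
needs, is studied by \citet{kv} under the name risk-transferability.

\textbf{Random Graph Models.} Local convergence is due to \citet{bs}; see
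\citet{vdh} for the exploration method that we use. Local limits of configuration
models with types are treated by \citet{bcap} and \citet{maitra}. That matching
stubs according to truncated trees reproduces those trees appears in
\citet[Lemma~2.2]{bcos} and, for refinement colors, in \citet{stamm}. We adapt this
induction to allow unmatched stubs. Our identity~\eqref{eq:swap} is, for finitely
many types and up to degree biasing, equation~(3.4) of \citet{altok}. Our last
counterexample is a stationary process with no countable Markov representation.
Such processes were constructed by \citet{bb}; ours must also be a
Galton--Watson tree.

\subsection*{Contributions}

\begin{itemize}
\item We prove the consistency theorem at full strength
(Theorem~\ref{thm:main}). The proof uses no degree cutoffs, probability estimates
or oscillating classifier. It works for any single target function and gives
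convergence uniformly over all MPNNs of a given depth.
Appendix~\ref{app:main} contains all of it.
\item We prove that the RCM is universal for color limits of depth $k\ge2$ without
passing through its local limit (Theorem~\ref{thm:universal}). We show that the
finite-degree claims and Theorem~4.7 of \citet{pm} fail
(Example~\ref{ex:cliques}, Proposition~\ref{prop:counter}), and we characterize
the local limits of the RCM (Theorem~\ref{thm:gwt}).
\end{itemize}

\section{Background}

Graphs are finite undirected multigraphs whose nodes carry features $x_v$ from a
countable set. The multiset of neighbors of $v$ is $N(v)$, where a loop counts
twice. For a multiset $A$, we write $A(s)$ for the multiplicity of $s$. Rooted
graphs are taken up to isomorphism. For a rooted tree $T$, let $T|_j$ be its
truncation at depth $j$, let $d_T$ be the degree of its root, and let $A_T$ be the
multiset of subtrees at the children of the root.

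For a probability mass function (PMF) $p$ on a countable set, put
$p(D)=\sum_{x\in D}p(x)$. Random PMFs $p_t$ \emph{converge in probability} to a PMF
$p$ if $p_t(x)\to p(x)$ in probability for each $x$. The limit is required to be
deterministic and to have total mass one.

\subsection{Random Graphs and Local Convergence}

A \emph{random graph} is a sequence $G_t$ in which $G_t$ is a random graph on $t$
nodes. Let $b_{k,t}$ be the empirical PMF of the balls $B_k(v)$ of radius $k$ in
$G_t$. A random rooted tree $W$ is the \emph{local limit} of $G_t$ if, for every
$k$, $b_{k,t}$ converges in probability to the law of $W|_k$.

\subsection{Galton--Watson Trees}

A \emph{Galton--Watson tree} (GWT) has a countable set of types, each with an
assigned feature. The root receives a random type. Every node independently draws
the finite multiset of its children's types from a law that depends only on its own
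type. The resulting tree shows the features and forgets the types.

\subsection{Message Passing and Color Refinement}

A \emph{$k$-layer MPNN}, $k\ge1$, starts from $x^{(0)}_v=x_v$, computes the vectors
\[
x_v^{(j+1)}=\mathsf{comb}_{j+1}\bigl(x_v^{(j)},
\mathsf{agg}_{j+1}(\{\!\!\{x_w^{(j)}:w\in N(v)\}\!\!\})\bigr),
\]
and outputs $f(v)=x^{(k)}_v$. As in \citet{pm}, the functions $\mathsf{agg}_j$ and
$\mathsf{comb}_j$ are arbitrary.

The \emph{color} $\CR{0}(v)$ is a single node with feature $x_v$. To form
$\CR{j+1}(v)$, hang the trees $\CR{j}(w)$, $w\in N(v)$, below such a node. Thus
$\CR{j+1}(v)|_j=\CR{j}(v)$. The set $\MP_k$ of all possible values of $\CR{k}$ is
countable.

\subsection{Learning Model}

\begin{definition}
Fix a $k$-layer MPNN $f_*$, the \emph{target}, and set
\[
\Remp(f,G_t)=t^{-1}|\{v:f(v)\ne f_*(v)\}|,\qquad
R(f)=\lim_{t\to\infty}\EE\,\Remp(f,G_t).
\]
We say that $G_t$ is \emph{consistent for $k$-layer MPNNs} if, for each such MPNN
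$f$, the limit $R(f)$ exists and $\Remp(f,G_t)\to R(f)$ in probability.
\end{definition}

This is the \emph{probabilistic consistency of the empirical risk} of \citet{pm}.

\section{Color Convergence}

\begin{definition}
Let $c_{k,t}(T)=t^{-1}|\{v\in V(G_t):\CR{k}(v)=T\}|$. The random graph $G_t$ is
\emph{$\MP_k$-convergent} if $c_{k,t}$ converges in probability to a PMF
$c_{k,\infty}$ on $\MP_k$. It is \emph{color convergent} if this holds for every
$k$. A PMF that occurs as $c_{k,\infty}$ is \emph{sofic}.
\end{definition}

\subsection{Color Convergence and the Generalization Gap}

It is not enough that each color frequency converges.

\begin{example}\label{ex:escape}
Let $G_t$ consist of $t$ isolated nodes with feature $t$. Every color frequency
tends to $0$. A classifier that errs exactly on the even features has empirical
risk alternating between $0$ and $1$.
\end{example}

\begin{theorem}[Consistency theorem]\label{thm:main}
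For every random graph $G_t$, every $k\ge1$ and every target $f_*$, these
conditions are equivalent:
\begin{itemize}
\item[(i)] $G_t$ is $\MP_k$-convergent.
\item[(ii)] $G_t$ is consistent for $k$-layer MPNNs.
\end{itemize}
When they hold, $\sup_f|\Remp(f,G_t)-R(f)|\to0$ in probability, where $f$ ranges
over all $k$-layer MPNNs.
\end{theorem}

The idea for (ii)$\Rightarrow$(i) is as follows. Consistency assigns a limiting
mass to every set of colors. List the colors in any order, and let $\delta$ be the
infimum of the limiting masses of the tails of the list. Any tail can be cut into
finite blocks, each of which has expected mass nearly $\delta$ or more at some late
time. The odd blocks together then have limiting mass at least $\delta$, and so do
the even blocks. Hence $\delta\ge2\delta$, and no mass is lost.

Since (i) does not mention $f_*$, it makes no difference whether (ii) is required
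for one target or for all. Letting $k$ vary gives Corollary~3.7 of \citet{pm}.

\begin{corollary}
A random graph is color convergent if and only if it is consistent for MPNNs of
every depth.
\end{corollary}

\begin{remark}
Lemma~A.8 of \citet{pm} exchanges a limit with a sum over all colors of bounded
degree. With infinitely many features this exchange can fail, as in
Example~\ref{ex:escape}. Listing the colors in an arbitrary order treats escape
through degrees and through features at once.
\end{remark}

\subsection{Properties of Color Limits}

Every edge can be read in two directions, and this symmetry survives in the limit.

\begin{proposition}\label{prop:sym}
Let $k\ge2$ and let $\nu$ be a sofic PMF on $\MP_k$. Then
\[
m_\nu(s,s')=\sum_{T:\,T|_{k-1}=s}A_T(s')\,\nu(T)
\]
is finite and symmetric in $s,s'\in\MP_{k-1}$.
\end{proposition}

Theorem~3.14 and Corollary~3.15 of \citet{pm} assert in addition that $\nu$ has
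finite mean degree and that $\EE|E(G_t)|=O(t)$. Neither holds in general.

\begin{example}\label{ex:cliques}
Let all features be equal. For each $d\ge1$, let $G_t$ contain
$\lfloor t/(d(d+1)^2)\rfloor$ components that are cliques on $d+1$ nodes, and leave
the other nodes isolated. The color of a node in a $d$-regular graph has limiting
frequency $1/(d(d+1))$. These numbers sum to $1$, so $G_t$ is color convergent. The
limit has mean degree $\sum_d1/(d+1)=\infty$, and $|E(G_t)|/t\to\infty$.
\end{example}

\section{Refined Configuration Model}

\begin{definition}
Let $S$ be a countable set of types with a feature map $s\mapsto x_s$. Let $\mu$ be
a PMF on \emph{stars}, that is, pairs $(s,A)$ of a type and a finite multiset of
types. In $\RCM_t(\mu)$, each of $t$ nodes independently draws a star
$(s,A)\sim\mu$. It receives the feature $x_s$ and, for each $s'$, $A(s')$ stubs of
\emph{kind} $(s,s')$. Independently for each unordered pair $\{s,s'\}$, including
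$s=s'$, a uniformly random maximal matching joins stubs of kind $(s,s')$ to stubs
of kind $(s',s)$. Matched stubs form the edges. Put
\[
m(s,s')=\sum_AA(s')\,\mu(s,A),\qquad d_\mu=\sum_{s,s'}m(s,s').
\]
We call $\mu$ \emph{balanced} if $m(s,s')=m(s',s)<\infty$ for all $s,s'$.
\end{definition}

The condition \emph{involution invariant with finite degree} of \citet{pm} means
that $\mu$ is balanced and $d_\mu<\infty$.

A \emph{pair GWT} is a GWT with features in $S$ in which the type of a node is the
pair (parent's feature, own feature), with first entry $\bot$ at the root. The star
of a node consists of its feature and the multiset of its neighbors' features. For
balanced $\mu$, let $W(\mu)$ be the pair GWT in which the star of the root has law
$\mu$, and a node of type $(s,s')$ has star $(s',A')$ with probability
\begin{equation}\label{eq:bias}
\frac{A'(s)\,\mu(s',A')}{m(s',s)}.
\end{equation}
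Its children are given by $A'$ with one copy of $s$, the parent, deleted. Below the
root, only types with $m(s,s')>0$ occur. We write $x(W)$ for the tree $W$ with each
feature $s$ replaced by $x_s$.

\begin{theorem}\label{thm:local}
If $\mu$ is balanced, then $\RCM_t(\mu)$ has local limit $x(W(\mu))$.
\end{theorem}

For $d_\mu<\infty$ this is Theorem~4.4 of \citet{pm}, except that their
equation~(5) omits the deletion of the parent. They deduce universality for color
limits from it. Our proof of universality is independent of
Theorem~\ref{thm:local} and works for arbitrary maximal matchings.

\begin{theorem}\label{thm:universal}
Let $k\ge2$ and let $\nu$ be a sofic PMF on $\MP_k$. Take $S=\MP_{k-1}$, let $x_s$
be the root feature of $s$, and let $\mu$ be the law of $(T|_{k-1},A_T)$ for
$T\sim\nu$. Then $\mu$ is balanced, $d_\mu=\sum_Td_T\,\nu(T)$, and $\RCM_t(\mu)$ is
$\MP_k$-convergent with limit $\nu$.
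\end{theorem}

\begin{corollary}\label{cor:rcm}
For $k\ge2$, a random graph $G_t$ is consistent for $k$-layer MPNNs if and only if
there is a balanced $\mu$ such that $\Remp(f,G_t)-\Remp(f,\RCM_t(\mu))\to0$ in
probability for all $k$-layer MPNNs $f,f_*$.
\end{corollary}

\begin{remark}
These are Corollaries~4.5 and~4.6 of \citet{pm} with two necessary changes. First,
one cannot demand $d_\mu<\infty$, since a color limit of $\RCM_t(\mu)$ has mean
degree at most $d_\mu$ and Example~\ref{ex:cliques} would be excluded. Second,
$k=1$ must be omitted. If one red node is joined to $t-1$ blue leaves, then almost
all nodes are blue and have a red neighbor. An RCM in which almost all nodes are
blue has no red node at all.
\end{remark}

Theorem~4.7 of \citet{pm} asserts that every GWT that is a local limit is the local
limit of a balanced RCM with $d_\mu<\infty$. This fails even for bounded degrees.

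\begin{proposition}\label{prop:counter}
There is a GWT with all degrees equal to $2$ that is the local limit of a random
graph, but not of $\RCM_t(\mu)$ for any balanced $\mu$.
\end{proposition}

The reason is that a type in a GWT may record the entire path from the root, whereas
a type in the RCM belongs to a node of an unrooted graph. The statement becomes true
when the types are carried by the approximating graphs.

\begin{theorem}\label{thm:gwt}
For a random rooted tree $W$, these conditions are equivalent:
\begin{itemize}
\item[(i)] $W$ is the local limit of $\RCM_t(\mu)$ for some balanced $\mu$.
\item[(ii)] $W$ has the law of $x(W')$ for some feature map $x$ and some pair GWT
$W'$ that is itself the local limit of a random graph.
\end{itemize}
In (i), $d_\mu$ is the expected root degree of $W$.
\end{theorem}

\section{Discussion, Limitations and Broader Impact}

The consistency theorem rests on two facts. MPNNs can test membership in any set of
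colors, and probability measures that converge on every set lose no mass. The second
fact follows from a single lower bound, applied to the odd and to the even blocks.

\textbf{Limitations and Future Work.} Like the original, Theorem~\ref{thm:main}
allows arbitrary aggregation and combination functions and gives no rate. The
results on the RCM are proved in corrected form, since the printed forms are false.
Proposition~\ref{prop:counter} uses infinitely many types and features, as the
definitions allow. We do not know whether a counterexample with finitely many types
exists.

\textbf{Broader Impact.} This work is theoretical. One caution for applications
follows from Example~\ref{ex:cliques}: consistency alone does not bound the average
degree of a network.

\appendix

\section{Color Convergence Proofs}

\subsection{Color Convergence and the Generalization Gap}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
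Write $c_t=c_{k,t}$. The $k$-layer MPNNs compute exactly the functions of
$\CR{k}(v)$. Indeed, $\CR{j}(v)$ determines $x_v^{(j)}$ by induction on $j$.
Conversely, coding colors and their finite multisets by integers, layer $j$ can
compute $\CR{j}(v)$, and the last layer can then apply any function. So $f$
disagrees with $f_*$ on a set $D\subseteq\MP_k$ of colors, every set $D$ arises from
some $f$, and $\Remp(f,G_t)=c_t(D)$. By bounded convergence, (ii) is therefore
equivalent to:
\begin{equation}\label{eq:star}
\text{for every $D\subseteq\MP_k$, $c_t(D)$ converges in probability to a constant
$R(D)$.}
\end{equation}

(i)$\Rightarrow$(ii). Let $\nu=c_{k,\infty}$. As $c_t$ and $\nu$ both have mass one,
\begin{equation}\label{eq:scheffe}
\EE\sum_T|c_t(T)-\nu(T)|=2\sum_T\EE\,(\nu(T)-c_t(T))^+\longrightarrow0,
\end{equation}
because each term of the last sum tends to $0$ and is at most $\nu(T)$. This gives
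\eqref{eq:star} with $R=\nu$, uniformly in $D$.

(ii)$\Rightarrow$(i). Enumerate the colors, so that $\MP_k=\mathbb N$. The PMFs
$p_t=\EE c_t$ satisfy $p_t(D)\to R(D)$ for all $D$, so $R$ is nonnegative and
finitely additive. By \eqref{eq:star} for singletons, we only need to show that
\[
\delta:=1-\sum_TR(\{T\})=\inf_nR([n,\infty))
\]
is zero. Fix any $n_0$. For $i=1,2,\dots$ in turn, use
$R([n_{i-1},\infty))\ge\delta$ to choose first $t_i\ge i$ and then $n_i>n_{i-1}$
with
\[
p_{t_i}([n_{i-1},n_i))>\delta-1/i.
\]
If $D$ contains infinitely many of the blocks $[n_{i-1},n_i)$, then
$R(D)=\lim_ip_{t_i}(D)\ge\delta$. The union of the odd blocks and the union of the
even blocks are two such sets, and they partition $[n_0,\infty)$. Hence
$R([n_0,\infty))\ge2\delta$. Taking the infimum over $n_0$ gives
$\delta\ge2\delta$, so $\delta=0$.
\end{proof}

\subsection{Properties of Color Limits}

The computation \eqref{eq:scheffe} applies to any countable set. We record it for
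use in the remaining results.

\begin{lemma}\label{lem:scheffe}
Let $c_t$ be random PMFs and $\nu$ a PMF on a countable set. If
$(\nu(y)-c_t(y))^+\to0$ in probability for every $y$, then
$\sum_yg(y)c_t(y)\to\sum_yg(y)\nu(y)$ in probability for every bounded $g$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Let $G_t$ have color limit $\nu$. The number $t\,m_{c_{k,t}}(s,s')$ counts the
oriented edges of $G_t$ that lead from color $s$ to color $s'$, so it is symmetric.
Since $k\ge2$, the condition $T|_{k-1}=s$ implies $A_T(s')\le d_T=d_s$. Thus
$m_\nu(s,s')\le d_s$, and Lemma~\ref{lem:scheffe} gives
$m_{c_{k,t}}(s,s')\to m_\nu(s,s')$ in probability.
\end{proof}

\section{Refined Configuration Model Proofs}

Let $\mu$ be balanced. We may take the stars of $\RCM_t(\mu)$ to be the first $t$
terms of one i.i.d.\ sequence. Almost surely, all of them have positive mass under
$\mu$ and, by the strong law of large numbers,
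\begin{equation}\label{eq:lln}
\begin{gathered}
\text{each star $(s,A)$ is drawn by $(\mu(s,A)+o(1))t$ nodes,}\\
\text{each kind $(s,s')$ has $(m(s,s')+o(1))t$ stubs, of which $o(t)$ stay
unmatched.}
\end{gathered}
\end{equation}
The last clause follows from $m(s,s')=m(s',s)$ and the maximality of the matchings.
In the next two proofs we condition on such a sequence.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Start at a uniform node. Reveal the partners of stubs one at a time, breadth first,
ordering the stubs of a node by a fixed order on $S$. Stop when all stubs at depth
at most $k$ have been treated. Call the run \emph{clean} if each partner exists and
lies at a new node. A clean run determines the ball $B_k$ through its
\emph{record}, the finite sequence of stars found.

Fix a record that has positive probability when $W(\mu)$ is generated in the same
order. The first node has the required star $(s,A)$ with probability
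$\mu(s,A)+o(1)$. Suppose that the run has been clean and has followed the record so
far, and that the next stub has kind $(s,s')$. Then $m(s,s')>0$, only $O(1)$ nodes
and stubs have been seen, and the matching of the unused stubs is still uniform. By
symmetry and \eqref{eq:lln}, this stub is unmatched with probability $o(1)$.
Otherwise its partner is uniform among the other unused stubs of kind $(s',s)$. So
the partner lies at a new node with star $(s',A')$ with probability
\eqref{eq:bias} plus $o(1)$.

Multiplying, the probability of a clean run with this record tends to the
probability of the record in $W(\mu)$. These limits sum to one. Hence, for each
ball $B$, $\EE\,b_{k,t}(B)\to\beta:=\PP(x(W(\mu))|_k=B)$. Now follow the first run
with a second one from an independent uniform node. The same computation applies
to the pair of records, and gives $\EE\,b_{k,t}(B)^2\to\beta^2$. By Chebyshev's
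inequality, $b_{k,t}(B)\to\beta$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Here $m=m_\nu$, so $\mu$ is balanced by Proposition~\ref{prop:sym}. The formula for
$d_\mu$ holds because $|A_T|=d_T$. The star $(T|_{k-1},A_T)$ determines $T$, so each
node $v$ in effect draws a tree $T_v\sim\nu$.

Call a node \emph{defective} if it has an unmatched stub. A given star involves
finitely many kinds, so by \eqref{eq:lln} it is drawn by $o(t)$ defective nodes.
Finitely many stars account for all but an arbitrarily small fraction of the nodes.
So there are $o(t)$ defective nodes in total.

For $0\le j\le k$, we claim that $\CR{j}(v)=T_v|_j$ if no defective node is at
distance less than $j$ from $v$. This is clear for $j=0$. For the step from $j$ to
$j+1$, the node $v$ is not defective, so the types $T_w|_{k-1}$ of its neighbors
form the multiset $A_{T_v}$. By induction, the colors $\CR{j}(w)$ are the
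truncations of these types at depth $j$. Hence $\CR{j+1}(v)=T_v|_{j+1}$.

Fix $T$, with $n$ nodes. If $T_v=T$ but $\CR{k}(v)\ne T$, there is thus a path
$v=v_0,\dots,v_j$ to a defective node, with $j<k$. Since $T_{v_{i+1}}|_{k-1}$
belongs to $A_{T_{v_i}}$, induction shows that $T_{v_i}|_{k-i}$ is the subtree of
$T$ at a node of depth $i$. As $k-i\ge1$, every $v_i$ has degree at most $n$.
Following such paths backwards, each defective node accounts for at most $kn^k$
nodes $v$. Therefore $c_{k,t}(T)\ge\nu(T)-o(1)$, and Lemma~\ref{lem:scheffe}
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rcm}]
If $G_t$ is consistent, it has a color limit $\nu$ by Theorem~\ref{thm:main}. Take
$\mu$ from Theorem~\ref{thm:universal}. Both empirical risks tend to the $\nu$-mass
of the colors on which $f$ and $f_*$ disagree.

Conversely, let $\mu$ be as in the statement. Since $B_k(v)$ determines
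$\CR{k}(v)$, Theorem~\ref{thm:local} and Lemma~\ref{lem:scheffe} show that
$\Remp(f,\RCM_t(\mu))$ tends in probability to a constant. Then so does
$\Remp(f,G_t)$, which is \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $(Y_i)_{i\in\mathbb Z}$ be independent fair bits. A \emph{square}, respectively
a \emph{fourth power}, of period $n\ge1$ is an interval on which $Y$ reads $uu$,
respectively $uuuu$, for a word $u$ of length $n$. Let $M_i$ be the largest period
of a fourth power containing $i$, with $\max\emptyset=0$. It is almost surely
finite, as $\sum_n4n\,2^{-3n}<\infty$. Let $W$ be the path $\mathbb Z$, rooted at
$0$, with features $X_i=(Y_i,M_i)$. The process $X$ is a shift-equivariant function
of $Y$, so it is stationary and ergodic. By the ergodic theorem, $W$ is the local
limit of the path with features $X_1,\dots,X_t$.

\emph{$W$ is a GWT.} Let $L^-$ and $L^+$ be the largest periods of a square that
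ends, respectively starts, at $0$. They are almost surely finite, as
$\sum_n2^{-n}<\infty$. Put $K=\max(L^-,L^+)$ and
\[
Z=\bigl(L^-,L^+,(Y_i)_{|i|\le4K}\bigr).
\]
This variable takes countably many values. An event $\{Z=z\}$ fixes $Y_0$ and
imposes one condition on $(Y_i)_{i<0}$ and one on $(Y_i)_{i>0}$. So these two halves
of $Y$ are independent given $Z$.

A fourth power of period $n$ containing $0$ has at least $2n$ sites in
$(-\infty,0]$ or in $[0,\infty)$. It therefore contains a square of period $n$ that
ends or starts at $0$, and $n\le K$. Thus $Z$ determines all fourth powers
containing $0$. Every other fourth power lies within one half. It follows that $Z$
determines $X_0$, and that each half of $X$ is a function of $Z$ and the same half
of $Y$. So the two halves of $X$ are independent given $Z$.

Give the root the type $Z$, and give the node $\pm i$ the type
$(Z,\pm,X_{\pm1},\dots,X_{\pm i})$. As offspring laws, take the conditional laws of
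the children's types given the node's type. By the conditional independence just
shown, this GWT has the law of $W$.

\emph{$W$ is not an RCM limit.} Otherwise, by Theorem~\ref{thm:local}, $W$ has the
law of $x(W(\mu))$ for a balanced $\mu$, and $|A|=2$ whenever $\mu(s,A)>0$. Let
$s_0,s_1,\dots$ be the features of $W(\mu)$ along the ray from the root through a
uniformly chosen child. The pairs $(s_i,s_{i+1})$ form a countable Markov chain with
initial law $m/2$. By \eqref{eq:bias}, it moves from $(s,s')$ to $(s',s'')$ with
probability $A(s)\mu(s',A)/m(s,s')$, where $A=\{\!\!\{s,s''\}\!\!\}$. Since
$A(s)=A(s'')$, multiplying by $m(s,s')$ and summing over $s$ gives $m(s',s'')$. So
the chain is stationary.

A state of positive stationary mass is recurrent, and so lies on a cycle of
transitions of positive probability. Under $x$, this cycle spells a nonempty word
$w$ of features. For every $j$, with positive probability a ray from the root of $W$
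begins with $w^{4j}$. On this event $M_0\ge j|w|$. But $M_0$ is then also the second
coordinate of the first letter of $w$, which does not depend on $j$. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gwt}]
For (i)$\Rightarrow$(ii), take $W'=W(\mu)$ and apply Theorem~\ref{thm:local} twice,
with the given feature map and with the identity. The expected root degree of
$W(\mu)$ is $d_\mu$.

For (ii)$\Rightarrow$(i), let $\mu$ be the law of the root's star in $W'$. Let
$q_{s,s'}(A')$ be the probability that a node of type $(s,s')$ has star $(s',A')$,
choosing any PMF for a type that never occurs. In a finite graph, as many oriented
edges lead from star $(s,A)$ to star $(s',A')$ as lead the other way. Each count is
a sum over nodes $v$ of a bounded function of $B_2(v)$. Since $W'$ is a local limit,
Lemma~\ref{lem:scheffe} gives
\begin{equation}\label{eq:swap}
\mu(s,A)\,A(s')\,q_{s,s'}(A')=\mu(s',A')\,A'(s)\,q_{s',s}(A).
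\end{equation}
Summing over $A$ yields $m(s,s')\,q_{s,s'}(A')=A'(s)\,\mu(s',A')$. Choosing $A'$
with $q_{s,s'}(A')>0$ shows that $m(s,s')<\infty$, and summing over $A'$ shows that
$m(s,s')=m(s',s)$. So $\mu$ is balanced, and $q_{s,s'}$ is given by
\eqref{eq:bias} whenever $m(s,s')>0$. By induction on the depth, $W'$ has the law of
$W(\mu)$. Theorem~\ref{thm:local} now gives (i).
\end{proof}

\end{document}
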